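\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\emph{In situ} fine-tuning of Optical Neural Networks\\ without a good noise estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optical Neural Networks (ONNs) are usually trained in a simulator whose noise differs from that of the device. Kosmella, Stabile and Sanders proposed Gradient-Informed Fine-Tuning (GIFT), which corrects the trained weights on the device by searching along one precomputed direction. They proved that GIFT lowers the loss if the noise is Gaussian and its true level is close enough to the assumed one.

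We remove the closeness condition. Every trained network with a nonzero output layer can be improved, by GIFT, at all noise levels outside a discrete set. For tanh networks with bounded inputs, this also holds for non-Gaussian noise. We then replace the single direction by a precomputed subspace. At \emph{every} level in a given range, the resulting algorithm attains a fraction $1-\eps$ of the decrease guaranteed by an exact gradient step, up to an explicit sampling error. The number of directions is logarithmic in $1/\eps$ and in a condition number, and both dependencies are optimal. For tanh networks of width $d$, with depth and weight scales fixed, it is $O(\log(d/\eps))$.

Finally, we show that subpolynomially many directions suffice when the noise is bounded and even its distribution is unknown.
\end{abstract}

\section{Introduction}

The energy cost of deep learning has renewed interest in analog hardware. Optical Neural Networks (ONNs) are a prominent candidate, because light can carry out matrix--vector products quickly and cheaply \cite{shen}. Their computations are noisy, however, and gradients are difficult to obtain on the chip. The weights are therefore commonly learned \emph{in silico}, with simulated noise, and copied to the device afterwards.

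Weights learned in this way are tuned to the simulator's noise. Hybrid training repairs the mismatch by feeding measurements back into a digital model \cite{wright,spall}. Kosmella, Stabile and Sanders \cite{kss} proposed a lighter alternative, Gradient-Informed Fine-Tuning (GIFT). The simulator supplies one direction in weight space, and the device searches along it using loss evaluations only.

Their guarantee leaves three questions open. What happens if the noise estimate is poor? How much does fine-tuning gain? What if the noise is not Gaussian? In this paper we address all three. We keep the division of labor of GIFT: the network is not retrained, and no measurement is sent back to the simulator.

\subsection{Summary of results}

Let $M(x,w,N)$ be the output of the network for input $x$, weights $w\in\R^p$ and noise $N=s\xi$. Here $s>0$ is the noise level and $\xi$ is standardized. Let $w_0$ be the weights obtained by training at level $s_0$, and let $s_t$ be the true level. Write
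\[
\J_s(w)=\E\|y-M(x,w,s\xi)\|^2,\qquad G(s)=\nabla_w\J_s(w_0).
\]
In \cite[Theorems 1 and 2]{kss}, the noise is Gaussian, $G(s_0)=0$, $s_t\ne s_0$, and
\begin{equation}\label{eq:kss}
|s_t-s_0|\,\bigl|\langle G''(\zeta),G'(s_0)\rangle\bigr|<2\|G'(s_0)\|^2
\quad\text{for all $\zeta$ between $s_0$ and $s_t$.}
\end{equation}
The conclusion is that both a minimizer $w_t$ of $\J_{s_t}$ and the output $w_f$ of GIFT have a smaller true loss than $w_0$.\footnote{We quote the statement that the proof in \cite{kss} supports. There, the norm in \eqref{eq:kss} is printed without its square, and $w_t$ is only required to be stationary.}

The model and the standing assumptions (A1)--(A4) are given in Section~\ref{sec:prelim}. That section also defines a radius $R$, a smoothness constant $\beta$ and a variance bound $\nu^2$. We work in either of two settings.
\begin{description}
\item[(Gau)] The vector $\xi$ is standard Gaussian. This is the setting of \cite{kss}.
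\item[(Sat)] The activation $\sigma$ is \emph{saturating}: for some $c\in(0,1]$ it has a bounded holomorphic extension to $\{|\im z|<c(1+|\re z|)\}$. Moreover, a constant $B\ge1$ bounds $\|x\|_\infty$, $(\E\|y\|^2)^{1/2}$, the absolute values of the entries of $w_0$, and the $\ell_1$-norms of the rows of $W_0^{(1)},\dots,W_0^{(L-1)}$.
\end{description}
The tanh, logistic and erf activations are saturating, and a constant $B$ exists whenever the inputs are bounded. Setting (Sat) allows, for instance, Laplace and uniform noise.

\subsubsection{Result 1: Fine-tuning is needed at all but isolated noise levels}

Call $\mathcal E=\{s>0:G(s)=0\}$ the set of \emph{exceptional levels}. Our first result replaces \eqref{eq:kss} by the requirement that the output weight matrix $W_0^{(L)}$ is not zero.

\begin{theorem}\label{thm:needed}
Assume (Gau) or (Sat), and $W_0^{(L)}\ne0$. Then $\mathcal E\cap[s_-,\infty)$ is finite for every $s_->0$, and no element of $\mathcal E$ exceeds $(\E\|y\|^2)^{1/2}/\|W_0^{(L)}\|_F$. If (Gau) and (Sat) both hold, then $\mathcal E$ is finite.

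For every $s_t\notin\mathcal E$, any minimizer $w_t$ of $\J_{s_t}$ over the feasible set satisfies
\[
\J_{s_t}(w_t)\le\J_{s_t}(w_0)-\frac{\|G(s_t)\|^2}{2\beta}<\J_{s_t}(w_0).
\]
\end{theorem}

A network with $W_0^{(L)}=0$ ignores its input. This case must be excluded: if $y$ is independent of $x$, such a network can be optimal at every level.

\subsubsection{Result 2: GIFT works at all but isolated noise levels}

Given a direction $\widehat D$ and a step size $\eta$, GIFT measures the loss \emph{in situ} at $w_0$ and at $w_0\pm\eta\widehat D$. It moves further outward until one of the two new values is at least the value at $w_0$, and returns the best point seen.

Our next two results only need $G\not\equiv0$. This follows from $W_0^{(L)}\neq0$ by Theorem~\ref{thm:needed}, and it also follows from \eqref{eq:kss}. We will see that $G$ is analytic, so it then has a first nonzero derivative $D$ at $s_0$. If $G'(s_0)\ne0$, then $D$ is the direction used in \cite{kss}, up to a scalar that can be absorbed in $\eta$.

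\begin{theorem}\label{thm:gift}
Assume (Gau) or (Sat), $G(s_0)=0$ and $G\not\equiv0$. The set $\mathcal E_D=\{s>0:\langle D,G(s)\rangle=0\}$ has finitely many points in every compact subinterval of $(0,\infty)$. If (Gau) and (Sat) both hold, it has finitely many points in every bounded interval.

Let $s_t\notin\mathcal E_D$ and $0<\eta<|\langle D,G(s_t)\rangle|/(\beta\|D\|^2)$. Suppose that $\widehat D\to D$ in probability and that the number of fresh data points per evaluation tends to infinity. Then, with probability tending to one, the output of GIFT satisfies
\[
\J_{s_t}(w_f)\le\J_{s_t}(w_0)-\tfrac13\eta\,|\langle D,G(s_t)\rangle|.
\]
\end{theorem}

By Taylor's theorem, \eqref{eq:kss} implies $s_t\notin\mathcal E_D$. Theorem~\ref{thm:gift} therefore contains the guarantees of \cite{kss}.

\subsubsection{Result 3: A few directions match the true gradient at every level}

Strict improvement alone is a modest guarantee. A random direction also achieves it, while capturing on average a fraction $1/p$ of $\|G(s_t)\|^2$. Our main result is that a small subspace, chosen without knowing $s_t$, captures almost all of it.

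Algorithm~\ref{alg}, which we call Subspace GIFT (S-GIFT), takes a family $\mathcal A$ of candidate noise models. For $a\in\mathcal A$, let $G_a$ be the gradient at $w_0$ under model $a$, and let $\widehat G_a$ be an \emph{in silico} estimate with
\begin{equation}\label{eq:acc}
\sup_{a\in\mathcal A}\|\widehat G_a-G_a\|\le\eps^2\tau/8 .
\end{equation}
Exact gradients allow $\tau=0$. Let $\mathrm{Eval}_K(w)$ be the average squared error of the device over $K$ fresh independent samples, and let $\Pi_R$ be the projection onto the centered ball of radius $R$.

\begin{algorithm}[ht]
\caption{Subspace GIFT (S-GIFT)}\label{alg}
\begin{algorithmic}[1]
\Require $w_0$, $(\widehat G_a)_{a\in\mathcal A}$, $\beta$, $R$, and parameters $\eps\in(0,\frac12]$, $\tau\ge0$, $\eta\in(0,R]$, $K\ge1$
\Statex \textbf{\emph{In silico}:}
\State $V\gets\{0\}$
\While{some $a\in\mathcal A$ has $\dist(\widehat G_a,V)>\eps\|\widehat G_a\|+\tau$}
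\State $V\gets V+\R\widehat G_a$ for any such $a$
\EndWhile
\State Choose an orthonormal basis $v_1,\dots,v_k$ of $V$
\Statex \textbf{\emph{In situ}:}
\State $\widehat g\gets\frac1{2\eta}\sum_{j=1}^k\bigl(\mathrm{Eval}_K(w_0+\eta v_j)-\mathrm{Eval}_K(w_0-\eta v_j)\bigr)v_j$
\State Return $w_f=w_0-\Pi_R(\widehat g/\beta)$
\end{algorithmic}
\end{algorithm}

First let $\mathcal A$ be an arbitrary range of levels $I=[s_-,s_+]$, with $0<s_-<s_+$. Backpropagation at $w_0$ on sufficiently many simulated samples then gives \eqref{eq:acc} with high probability, for any $\tau>0$ (Appendix~\ref{app:mc}).

By Lemma~\ref{lem:holo} below, $G$ is holomorphic for $|\arg s|<\theta$. Under (Gau) one may take any $\theta<\pi/4$. Under (Sat) we take the angle given by that lemma, which depends only on $\sigma,B,L$. Starting from $\log s_-$, cover $\log I$ by $q=\lceil4\theta^{-1}\log(s_+/s_-)\rceil$ consecutive closed intervals $\Gamma_i$ of length $\theta/4$, with midpoints $c_i$. Define the condition number
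\[
\kappa=\max_{i\le q}\frac{\sup_{z\in\C,\,|z-c_i|<\theta}\|G(e^z)\|}{\max_{z\in\Gamma_i}\|G(e^z)\|}.
\]
It is finite whenever $G\not\equiv0$, even if $G$ has zeros in $I$. The algorithm does not need to know $\theta$ or $\kappa$.

\begin{theorem}\label{thm:main}
Assume (Gau) or (Sat), and $G\not\equiv0$. Run Algorithm~\ref{alg} with $\mathcal A=I$ and estimates satisfying \eqref{eq:acc}. Then, for every $s_t\in I$,
\begin{equation}\label{eq:gain}
\J_{s_t}(w_0)-\J_{s_t}(w_f)\ge\frac{(1-\eps)\|G(s_t)\|^2-8\tau^2}{2\beta}-\Delta,
\end{equation}
where $\Delta\ge0$ and $\E\Delta\le k\bigl(\beta\eta^2/8+\nu^2/(4\beta\eta^2K)\bigr)$. The number of directions satisfies
\begin{equation}\label{eq:k}
k\le q\bigl(5\log_2\kappa+2\log_2(1/\eps)+5\bigr),
\end{equation}
and $I$ contains at most $q\log_2\kappa$ exceptional levels.

If (Sat) holds, $\|W_0^{(L)}\|_F\ge1/B$, and all layers have width at most $d$, then
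\[
k\le C\log(d/\eps)\quad\text{and}\quad|\mathcal E\cap I|\le C\log d,
\]
where $C$ depends only on $\sigma$, $B$, $L$ and $I$.
\end{theorem}

The quantity $\|G(s_t)\|^2/(2\beta)$ is the decrease guaranteed by a gradient step with exact knowledge of the true objective. S-GIFT approaches it with $2kK$ forward passes. For $K$ large enough that $\eta^2=\nu\sqrt{2/K}/\beta$ is allowed, this choice gives $\E\Delta\le k\nu/\sqrt{8K}$.

The bound \eqref{eq:k} does not depend on $\tau$ or on $s_t$. Let $\tau\to0$ and $K\to\infty$, and apply Markov's inequality. It follows that S-GIFT strictly improves $w_0$, with probability tending to one, at every $s_t\in I$ for which $w_0$ is not already stationary.

\subsubsection{Result 4: The noise distribution may be unknown}

So far the simulator knew the shape of the noise distribution. The experiments in \cite[Section 4.3]{kss} suggest that fine-tuning also helps when the shape is wrong. We prove such a statement for bounded noise.

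Let $\mathcal A_r$ be the set of all laws of $N$ under which the coordinates are independent, lie in $[-r,r]$, and are identically distributed within each of the $2L$ noise vectors of the network. These distributions may differ between layers, and they need not be centered.

\begin{theorem}\label{thm:law}
Assume (Sat), with all widths at most $d$. Run Algorithm~\ref{alg} with $\mathcal A=\mathcal A_r$, $\tau\in(0,1]$ and estimates satisfying \eqref{eq:acc}. For every true law $a\in\mathcal A_r$, the guarantee \eqref{eq:gain} holds for the corresponding objective $\J_a$ and gradient $G_a$. Moreover,
\[
k\le\exp\Bigl(C\sqrt{\log(d/(\eps\tau))}\Bigr),
\]
where $C$ depends only on $\sigma$, $B$, $L$ and $r$.
\end{theorem}

\subsubsection{Result 5: The exceptions and the logarithms are unavoidable}

Let $P_V$ denote the orthogonal projection onto $V$, and let $\Phi$ be the standard normal distribution function.

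\begin{theorem}\label{thm:sharp}
Consider networks with one hidden neuron, activation $\sigma=\Phi-\frac12$, Gaussian noise, bounded data and $W_0^{(L)}\neq0$.
\begin{enumerate}
\item[(a)] For every finite $S\subset(0,\infty)$ there is an instance in which $w_0$ is a strict local minimizer of $\J_s$ for all $s\in S$.
\item[(b)] Let $I=[1,2]$, $s_0=1$ and $\theta=1/4$. There are absolute constants $c,\kappa_0>0$ with the following property. For all $\bar\kappa\ge\kappa_0$ and $\eps\in(0,\frac12]$, there is an instance with $G(s_0)=0$ and $\kappa\le\bar\kappa$ in which every subspace $V$ satisfying
\begin{equation}\label{eq:capture}
\|P_VG(s)\|^2\ge(1-\eps)\|G(s)\|^2\quad\text{for all }s\in I
\end{equation}
has dimension at least $c\log(\bar\kappa/\eps)$.
\end{enumerate}
\end{theorem}

In (a), if the feasible set is a small box around $w_0$, no method improves $w_0$ at any $s_t\in S$. The exceptions in Theorems~\ref{thm:needed} and~\ref{thm:gift} therefore cannot be removed. Part (b) matches \eqref{eq:k} up to a constant factor. Its proof also gives instances in which every single direction, including that of GIFT, captures an arbitrarily small fraction of $\|G(s)\|^2$ at some level.

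\subsubsection{Conceptual explanation of Theorems~\ref{thm:needed}--\ref{thm:main}}

Condition \eqref{eq:kss} comes from a Taylor expansion at $s_0$, and so it is local. We use that $G$ is analytic on all of $(0,\infty)$. At a very high noise level it always pays to shrink the output layer, so $G$ is nonzero there. Analyticity carries this fact to all other levels, apart from isolated ones.

An analytic curve also stays exponentially close to a low-dimensional subspace. That is not yet enough, because $G$ vanishes at $s_0$ and possibly elsewhere, and near a zero a small absolute error can exceed the gradient itself. We therefore construct an approximation whose error vanishes at the nearby complex zeros of one component of $G$. The error is then small relative to $\|G(s)\|$ at every level.

\subsubsection{Example for Theorems~\ref{thm:needed}--\ref{thm:main}}

\begin{example}
Assume (Gau), $G(s_0)=0$ and $W_0^{(L)}\neq0$, and let $\sigma$ be the identity. The output is affine in the noise, so $\J_s=\J_0+s^2\mathcal R$ for a function $\mathcal R$ of the weights. Hence $G(s)=(s^2-s_0^2)\nabla\mathcal R(w_0)$, and $\nabla\mathcal R(w_0)\neq0$ by Theorem~\ref{thm:needed}. Thus $\mathcal E=\mathcal E_D=\{s_0\}$, and GIFT succeeds for every $s_t\ne s_0$. With exact gradients and $\tau=0$, S-GIFT selects exactly one direction, that of GIFT.
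\end{example}

\subsection{Related literature}

\paragraph{Noise mismatch in analog networks}
The model, the question and GIFT are due to \cite{kss}, which contains the only earlier guarantee for this problem that we know of. Wang et al.\ \cite{vant} obtain robustness empirically by randomizing the noise level during training. Ranjan et al.\ \cite{ranjan} fine-tune a simulated photonic network using estimated directional derivatives.

\paragraph{Optimization with surrogate directions}
Guided evolutionary strategies \cite{ges} and the method of Ryabchenko, Qian and Mou \cite{rqm} use subspaces of surrogate gradients to accelerate derivative-free search. The rates in \cite{rqm} are expressed through the angle between a given subspace and the true gradient. We construct a subspace for which this angle is small at all noise levels at once. Our \emph{in situ} stage is a standard finite-difference step within a subspace, as also used in \cite{rqm}.

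\paragraph{Reduced bases and analytic functions}
Exponential convergence of reduced bases for one-parameter elliptic problems was proved by Maday, Patera and Turinici \cite{mpt}. The loop in Algorithm~\ref{alg} is a greedy method from that field, and Lemma~\ref{lem:greedy} is the determinant argument of DeVore, Petrova and Wojtaszczyk \cite{dpw}. The proof of Theorem~\ref{thm:law} uses Taylor expansions in the manner of Cohen and DeVore \cite{cd}. Rates of the same form appear in Li and Zhang's work on widths under holomorphic maps \cite{lz}. Our $\kappa$ is a Bernstein constant in the sense of \cite{ry}, and the first step of Lemma~\ref{lem:relative} is a classical minimum modulus argument \cite{levin}. We combine that argument with interpolation to control the relative error of a curve that passes through zero.

\section{Preliminaries}\label{sec:prelim}

\subsection{Modeling Optical Neural Networks}

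We use the model of \cite{kss}. The weights are $w=(W^{(\ell)},b^{(\ell)})_{\ell=1}^L$, with $W^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$, and $d\ge2$ denotes an upper bound on $d_0,\dots,d_L$. Put $a^{(0)}=x$ and
\begin{gather*}
z^{(\ell)}=W^{(\ell)}\bigl(a^{(\ell-1)}+N^{\mathrm a,(\ell-1)}\bigr)+b^{(\ell)}+N^{\mathrm w,(\ell)}\quad(1\le\ell\le L),\\
a^{(\ell)}=\sigma(z^{(\ell)})\quad(1\le\ell<L),\qquad M(x,w,N)=z^{(L)}.
\end{gather*}
The vector $N\in\R^m$ collects the $2L$ noise vectors, so $m\le2Ld$. Unmarked norms are Euclidean. Throughout, we assume the following.
\begin{description}
\item[(A1)] $\sigma\in C^2(\R)$, and $\sigma,\sigma',\sigma''$ grow at most polynomially.
\item[(A2)] $\E[(1+\|y\|^4)(1+\|x\|^j)]<\infty$ for all $j\ge0$.
\item[(A3)] The noise is independent of the data. When $N=s\xi$, the coordinates of $\xi$ are independent, with mean zero, variance one and finite moments of all orders.
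\end{description}

\subsection{Modeling physical limitations}

The device can realize the weights in a closed convex set $H\subseteq\R^p$. A two-sided search such as GIFT needs room around $w_0$, which we make explicit.
\begin{description}
\item[(A4)] $H$ contains the closed ball of radius $R>0$ around $w_0$.
\end{description}
We fix $\beta,\nu>0$ such that, for all $w$ in this ball and all noise laws under consideration,
\begin{equation}\label{eq:beta}
\|\nabla^2\J(w)\|_{\mathrm{op}}\le\beta,\qquad\|\nabla\J(w_0)\|\le\beta R,\qquad
\operatorname{Var}\bigl(\|y-M(x,w,N)\|^2\bigr)\le\nu^2 .
\end{equation}
By (A1), $M$ and its first two derivatives in $(w,N)$ are bounded on the ball by polynomials in $\|x\|$ and $\|N\|$. By (A2) and (A3) we may therefore differentiate under the expectation, and $\beta,\nu$ exist for every range $I$ and for $\mathcal A_r$.

\subsection{Holomorphic dependence on the noise}

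For $n\in\R^m$, define
\[
h(n)=\E_{x,y}\nabla_w\|y-M(x,w,n)\|^2\big|_{w=w_0},
\]
so that $G(s)=\E h(s\xi)$. The following lemma is proved in Appendix~\ref{app:holo}.

\begin{lemma}\label{lem:holo}
(a) Under (Gau), $G$ extends holomorphically to $\{|\arg s|<\pi/4\}$.

(b) Under (Sat), there are $\gamma\in(0,\frac12]$ and $C$, depending only on $\sigma,B,L$, such that $h$ extends holomorphically to
\[
\mathcal U=\{s\zeta+e:\ s\in\C,\ |\im s|<\gamma\re s,\ \zeta\in\R^m,\ e\in\C^m,\ \|e\|_\infty<\gamma\},
\]
with $\|h(n)\|\le Cd^C(1+\|n\|)^2$. Moreover, $G$ extends holomorphically to $\{|\arg s|<\theta\}$ for $\theta=\gamma/2$, with $\|G(s)\|\le Cd^C(1+|s|)^2$.
\end{lemma}

Note that $\mathcal U$ contains the tube $\{\|\im n\|_\infty<\gamma\}$.

\section{Analysis of GIFT and S-GIFT}

\subsection{Why exceptional levels are rare}

Let $v_0\in\R^p$ agree with $w_0$ on the last layer and be zero elsewhere. Put $Y=(\E\|y\|^2)^{1/2}$.

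\begin{lemma}\label{lem:anchor}
If $s\|W_0^{(L)}\|_F>Y$, then $\langle v_0,G(s)\rangle>0$. If $s\|W_0^{(L)}\|_F\ge2Y$, then $\langle v_0,G(s)\rangle\ge s^2\|W_0^{(L)}\|_F^2$.
\end{lemma}

\begin{proof}
Let $f=W_0^{(L)}(a^{(L-1)}+N^{\mathrm a,(L-1)})+b_0^{(L)}$ and $F=(\E\|f\|^2)^{1/2}$. Then
\[
\J_s(w_0+\lambda v_0)=\E\|y-(1+\lambda)f\|^2+s^2d_L .
\]
Differentiating at $\lambda=0$ and using Cauchy--Schwarz gives
\[
\langle v_0,G(s)\rangle=2F^2-2\E\langle y,f\rangle\ge2F(F-Y).
\]
The vector $N^{\mathrm a,(L-1)}$ is centered, has covariance $s^2\mathrm{Id}$, and is independent of $a^{(L-1)}$. Hence $F\ge s\|W_0^{(L)}\|_F$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:zeros}
Assume (Gau) or (Sat), and let $v\in\R^p$ be such that $\varphi(s)=\langle v,G(s)\rangle$ is not identically zero. Then the zeros of $\varphi$ do not accumulate in $(0,\infty)$. If (Gau) and (Sat) both hold, they do not accumulate at $0$ either.
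\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:holo} and the identity theorem.

For the second, write $\xi=\|\xi\|U$, where $U$ is uniform on the unit sphere and independent of $\|\xi\|$. By Lemma~\ref{lem:holo}(b), $g(r)=\E\langle v,h(rU)\rangle$ extends holomorphically to $|\im r|<\gamma$ with at most quadratic growth. By Cauchy's estimates, each derivative of $g$ grows at most quadratically on $\R$. Thus $\varphi(s)=\E g(s\|\xi\|)$ extends to a smooth function on $\R$, and
\[
\varphi^{(j)}(0)=g^{(j)}(0)\,\E\|\xi\|^j\qquad(j\ge0).
\]
If the zeros of $\varphi$ accumulated at $0$, all these derivatives would vanish by Rolle's theorem. Since $g$ is analytic, this would give $g\equiv0$ and hence $\varphi\equiv0$.
\end{proof}

\subsection{Why a few directions suffice}

The next lemma is the core of the argument. Its bounds do not involve $p$.

\begin{lemma}\label{lem:relative}
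Let $F\not\equiv0$ be a holomorphic map from the unit disc to $\C^p$ that is real on $(-1,1)$. Suppose that $\sup_{|z|<1}\|F(z)\|\le\kappa\max_{x\in\Gamma}\|F(x)\|$, where $\Gamma=[-\frac18,\frac18]$. Then $F$ has at most $\log_2\kappa$ zeros in $\Gamma$. For every $\delta\in(0,1)$ there is a subspace $V_*\subseteq\R^p$ with
\[
\dim V_*\le\tfrac52\log_2\kappa+\tfrac12\log_2(1/\delta)+\tfrac32
\]
such that $\dist(F(x),V_*)\le\delta\|F(x)\|$ for all $x\in\Gamma$.
\end{lemma}

\begin{proof}
Scale $F$ so that $\sup\|F\|=1$, and choose $x_0\in\Gamma$ with $\|F(x_0)\|\ge1/\kappa$. The disc automorphism $z\mapsto(z-x_0)/(1-x_0z)$ sends $x_0$ to $0$ and $\Gamma$ into $[-\frac14,\frac14]$. We may therefore assume $\|F(0)\|\ge1/\kappa$, provided that we prove the claims for all $x\in[-\frac14,\frac14]$.

\emph{Step 1: a lower bound on $F$.}
Let $f(z)=\sum_iF_i(z)F_i(0)/\|F(0)\|$. Then $|f|\le\|F\|\le1$ and $f(0)\ge1/\kappa$. Let $z_1,\dots,z_n$ be the zeros of $f$ in $|z|<\frac12$, with multiplicity, and put
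\[
b(z)=\prod_{i=1}^n\frac{z-z_i}{1-\bar z_iz}.
\]
The maximum principle gives $|f/b|\le1$ on the unit disc. Hence $1/\kappa\le|b(0)|\le2^{-n}$, so $n\le\log_2\kappa$. Every zero of $F$ is a zero of $f$, which proves the first claim.

The function $-\log|f/b|$ is harmonic and nonnegative on $|z|<\frac12$, and it is at most $\log\kappa$ at the origin. By Harnack's inequality it is at most $3\log\kappa$ on $|z|\le\frac14$. Therefore
\begin{equation}\label{eq:lower}
\|F(x)\|\ge|f(x)|\ge\kappa^{-3}|b(x)|\qquad(|x|\le\tfrac14).
\end{equation}

\emph{Step 2: an error that contains the same factor.}
Let $j=\lceil\frac12\log_2(2\kappa^3/\delta)\rceil$ and $\Theta(z)=z^jb(z)$. In the Hardy space $H^2$ of the disc, multiplication by the finite Blaschke product $\Theta$ is an isometry whose range has codimension $n+j$. Decompose each coordinate of $F$ orthogonally, to obtain
\[
F=P+\Theta Q,\qquad P_i\perp\Theta H^2,\qquad\sum_i\|Q_i\|_{H^2}^2\le\sum_i\|F_i\|_{H^2}^2\le1 .
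\]
All coordinates of $P$ lie in one function space of dimension $n+j$. The values of $P$ thus lie in a subspace of $\C^p$ of dimension at most $n+j$.

The zeros of $f$ are symmetric under conjugation, so $\Theta$ is real on $(-1,1)$. The map $g(z)\mapsto\overline{g(\bar z)}$ then preserves $\Theta H^2$ and its orthogonal complement, and it fixes each $F_i$. By uniqueness of the decomposition, $P$ is real on $(-1,1)$. Let $V_*$ be the real span of $P((-1,1))$. It has dimension at most $n+j$, which is within the stated bound.

For $|x|\le\frac14$, Cauchy--Schwarz applied to the Taylor series gives $\|Q(x)\|\le(1-x^2)^{-1/2}\le2$. Together with \eqref{eq:lower},
\[
\dist(F(x),V_*)\le2\cdot4^{-j}|b(x)|\le2\cdot4^{-j}\kappa^3\|F(x)\|\le\delta\|F(x)\|.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} never has to locate complex zeros. The mere existence of a good subspace forces its loop to stop; compare \cite[Lemma 2.1 and Corollary 3.3]{dpw}.

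\begin{lemma}\label{lem:greedy}
Let $n\ge1$ be an integer. Suppose that a subspace $V_*$ of dimension at most $n$ satisfies $\dist(\widehat G_a,V_*)\le\frac14\eps^2(\|\widehat G_a\|+\tau)$ for all $a\in\mathcal A$. Then Algorithm~\ref{alg} selects fewer than $2n$ directions.
\end{lemma}

\begin{proof}
Suppose that $2n$ vectors are selected. Normalize them, and let $U$ be the matrix with these unit vectors as columns. Each column is at distance more than $\eps$ from the span of the earlier ones. Hence $\det(U^TU)>\eps^{4n}$.

Each selected vector has norm larger than $\tau$, so each column of $U$ is within $\eps^2/2$ of $V_*$. Since $P_{V_*}U$ has rank at most $n$, the Eckart--Young theorem shows that the $n$ smallest eigenvalues of $U^TU$ sum to at most $\|U-P_{V_*}U\|_F^2\le n\eps^4/2$. The $n$ largest sum to at most $\|U\|_F^2=2n$. By the inequality of arithmetic and geometric means, $\det(U^TU)\le2^n(\eps^4/2)^n=\eps^{4n}$, a contradiction.
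\end{proof}

\subsection{Formal establishment of the guarantees}

\subsubsection{Proof of Theorem~\ref{thm:needed}}

Lemma~\ref{lem:anchor} gives the upper bound on $\mathcal E$ and shows that $\langle v_0,G\rangle\not\equiv0$. The finiteness claims then follow from Lemma~\ref{lem:zeros}. By \eqref{eq:beta}, the point $w=w_0-G(s_t)/\beta$ lies in $H$ and satisfies $\J_{s_t}(w)\le\J_{s_t}(w_0)-\|G(s_t)\|^2/(2\beta)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:gift}}

Let $D=G^{(j)}(s_0)$ and $\varphi=\langle D,G\rangle$. Then $\varphi^{(j)}(s_0)=\|D\|^2>0$, so Lemma~\ref{lem:zeros} gives the claims about $\mathcal E_D$.

Put $\alpha=\eta|\varphi(s_t)|>0$. The condition on $\eta$ and \eqref{eq:beta} imply $\eta\|D\|<R$ and
\[
\bigl|\J_{s_t}(w_0\pm\eta D)-\J_{s_t}(w_0)\mp\eta\varphi(s_t)\bigr|\le\tfrac12\beta\eta^2\|D\|^2<\tfrac12\alpha .
\]
So one of the points $w_0\pm\eta D$ lowers the objective by more than $\alpha/2$, and the other raises it by more than $\alpha/2$. With probability tending to one, the points $w_0\pm\eta\widehat D$ lie in the ball of (A4) and have the same property with margin $\alpha/3$. By Chebyshev's inequality, the first three evaluations are accurate to within $\alpha/8$ with probability tending to one. On these events GIFT stops after its first round and returns the better point. \qed

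\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The gain}
Write $G=G(s_t)$, $\widehat G=\widehat G_{s_t}$, $\J=\J_{s_t}$ and $g=P_VG$. When the loop stops, \eqref{eq:acc} gives
\[
\dist(G,V)\le\eps\|\widehat G\|+\tau+\|\widehat G-G\|\le\eps\|G\|+2\tau .
\]
Since $2\eps^2\le\eps$, it follows that $\|g\|^2\ge(1-\eps)\|G\|^2-8\tau^2$.

The step $u=w_f-w_0$ lies in $V$ and has norm at most $R$. By \eqref{eq:beta},
\[
\J(w_f)-\J(w_0)\le\langle g,u\rangle+\frac\beta2\|u\|^2=\frac\beta2\Bigl\|u+\frac g\beta\Bigr\|^2-\frac{\|g\|^2}{2\beta}.
\]
The projection $\Pi_R$ is nonexpansive and fixes $g/\beta$, so $\|u+g/\beta\|\le\|\widehat g-g\|/\beta$. This proves \eqref{eq:gain} with $\Delta=\|\widehat g-g\|^2/(2\beta)$. As an estimate of $\langle G,v_j\rangle$, the $j$th difference quotient has bias at most $\beta\eta/2$ and variance at most $\nu^2/(2\eta^2K)$. Summing over $j$ gives the bound on $\E\Delta$.

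\paragraph{The number of directions}
Apply Lemma~\ref{lem:relative} with $\delta=\eps^2/4$ to $z\mapsto G(e^{c_i+\theta z})$, for each $i\le q$. This gives $|\mathcal E\cap I|\le q\log_2\kappa$. The sum $V_*$ of the $q$ subspaces has dimension at most $q(\frac52\log_2\kappa+\log_2(1/\eps)+\frac52)$. For $s\in I$, by \eqref{eq:acc},
\[
\dist(\widehat G_s,V_*)\le\tfrac14\eps^2\|G(s)\|+\tfrac18\eps^2\tau\le\tfrac14\eps^2(\|\widehat G_s\|+\tau).
\]
Lemma~\ref{lem:greedy} now yields \eqref{eq:k}.

\paragraph{The dependence on the width}
It remains to prove $\log\kappa\le C\log d$. In this paragraph, constants depend only on $\sigma,B,L,I$. By Lemma~\ref{lem:holo}(b), the function $F(z)=G(e^z)/(1+e^z)^2$ is holomorphic on the strip $|\im z|<\theta$, and $\|F\|\le M_0=Cd^C$ there.

Let $s_*=\max\{2B^2,e^\theta s_+\}$ and $z_*=\log s_*$. Then $s_*\|W_0^{(L)}\|_F\ge2Y$ and $\|v_0\|\le2Bd$. Lemma~\ref{lem:anchor} therefore gives $\|F(z_*)\|\ge1/(Cd)$.

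Let $\omega_i>0$ be the harmonic measure of $\Gamma_i$, seen from $z_*$, in the strip slit along $\Gamma_i$. It depends only on $\theta$, $B$ and $I$. The two-constants theorem \cite[Section 4.3]{ransford}, applied to the subharmonic function $\log\|F\|$, states that
\[
\|F(z_*)\|\le\Bigl(\max_{\Gamma_i}\|F\|\Bigr)^{\omega_i}M_0^{1-\omega_i}.
\]
Hence $M_0/\max_{\Gamma_i}\|F\|\le(CdM_0)^{1/\omega_i}$. On the discs $|z-c_i|<\theta$, the factor $|1+e^z|^2$ lies between $1$ and a constant. Thus $\kappa\le Cd^C$. \qed

\subsubsection{Proof of Theorem~\ref{thm:law}}

The proof of \eqref{eq:gain} used only the stopping rule, \eqref{eq:acc} and \eqref{eq:beta}, so it applies unchanged. We bound $k$.

For $a\in\mathcal A_r$, let $\varphi_a(\lambda)=\E_a h(\lambda N)$, so that $G_a=\varphi_a(1)$. By Lemma~\ref{lem:holo}(b), $\varphi_a$ is holomorphic and bounded by $M_0=Cd^C$ on the rectangle $\{|\re\lambda|<2,\ |\im\lambda|<\gamma/r\}$. Let $\psi$ be the conformal map from the unit disc onto this rectangle with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real coefficients and $\rho=\psi^{-1}(1)\in(0,1)$.

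Write $\varphi_a\circ\psi=\sum_jb_{a,j}z^j$. Then $\|b_{a,j}\|\le M_0$, so
\[
\Bigl\|G_a-\sum_{j\le n}b_{a,j}\rho^j\Bigr\|\le\frac{M_0\rho^{n+1}}{1-\rho}\le\frac{\eps^2\tau}8
\]
for an integer $1\le n\le C\log(d/(\eps\tau))$ that does not depend on $a$.

Let $h_\alpha\in\R^p$ be the Taylor coefficients of $h$ at the origin. For $j\le n$, the vector $b_{a,j}$ is a real linear combination of the vectors
\[
\varphi_a^{(i)}(0)/i!=\sum_{|\alpha|=i}h_\alpha\,\E_aN^\alpha,\qquad i\le n .
\]
Let $\mu_{l,i}$ be the $i$th moment of a coordinate of the $l$th noise vector, and give this variable weight $i$. By independence, $\E_aN^\alpha$ is a monomial of weight $|\alpha|$ in the $\mu_{l,i}$. For each monomial of weight at most $n$, add up the $h_\alpha$ that multiply it. Let $V_*$ be the span of these sums. It does not depend on $a$, and it contains $b_{a,0},\dots,b_{a,n}$. By \eqref{eq:acc}, $\dist(\widehat G_a,V_*)\le\eps^2\tau/4$ for all $a$.

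For any $t>0$, the number of these monomials is at most
\[
e^{nt}\prod_{i\ge1}(1-e^{-it})^{-2L}
=\exp\Bigl(nt+2L\sum_{j\ge1}\frac1{j(e^{jt}-1)}\Bigr)
\le\exp\Bigl(nt+\frac{L\pi^2}{3t}\Bigr).
\]
Take $t=n^{-1/2}$ and apply Lemma~\ref{lem:greedy}. \qed

\section{Case study on a network with one hidden neuron}

We now prove Theorem~\ref{thm:sharp}. Let $\sigma=\Phi-\frac12$ and $\phi=\sigma'$. Both constructions start from the scalar network
\[
M=a(\sigma(z)+N_3)+c+N_4,\qquad z=u(x+N_1)+b+N_2,
\]
at $w_0=(u,b,a,c)=(1,0,1,0)$. With $t=s^2$ and $v=1+t(1+u^2)$, we have
\begin{equation}\label{eq:erf}
\E[\sigma(z)\mid x]=\sigma\Bigl(\frac{ux+b}{\sqrt v}\Bigr),\qquad
\E[\phi(z)\mid x]=\frac1{\sqrt v}\,\phi\Bigl(\frac{ux+b}{\sqrt v}\Bigr).
\end{equation}

\subsection{Any finite set of levels can be exceptional}

Let $x$ be uniform on $[-\varrho,\varrho]$, and let $y$ be an odd function of $x$. Put $T(u,b)=\E[y\sigma(z)]$ and $\Psi(u,b)=\E\psi(z)$, where $\psi=\sigma^2$. For $J=\J_s$,
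\[
J=\E y^2-2aT+a^2(\Psi+t)+2ac\,\E\sigma(z)+c^2+t .
\]
This is invariant under $(b,c)\mapsto(-b,-c)$. At $w_0$, the gradient in $(b,c)$ therefore vanishes, and the Hessian splits into a $(u,a)$-block and a $(b,c)$-block. Below, subscripts denote partial derivatives at $w_0$.

\paragraph{The $(u,a)$-block}
Let $\alpha=u/\sqrt v$, so that $\alpha_u=(1+t)v^{-3/2}>0$. By \eqref{eq:erf}, the numbers $T$, $T_u$ and $T_{uu}$ are the inner products of $y$ with
\[
\sigma(\alpha x),\qquad\alpha_ux\phi(\alpha x),\qquad(\alpha_{uu}x-\alpha\alpha_u^2x^3)\phi(\alpha x).
\]
As $s$ ranges over $S$, these $3|S|$ odd analytic functions are linearly independent. Indeed, their derivatives are $\phi(\alpha x)$ times polynomials of degrees $0$, $2$ and $4$, and different levels have different $\alpha=(1+2t)^{-1/2}$. By choosing $y$ in their span, we can prescribe all $3|S|$ inner products.

For every $s\in S$, prescribe $T=\Psi+t$ and $T_u=\Psi_u/2$. This makes $w_0$ stationary. We have $J_{aa}=2(\Psi+t)>0$, $J_{ua}=\Psi_u$ and $J_{uu}=\Psi_{uu}-2T_{uu}$. Prescribing a sufficiently negative $T_{uu}$ makes the block positive definite.

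\paragraph{The $(b,c)$-block}
From \eqref{eq:erf} and $\phi'(x)=-x\phi(x)$ we get $T_{bb}=-T_u/(1+t)$. Hence
\[
J_{bb}=\Psi_{bb}+\frac{\Psi_u}{1+t},\qquad J_{bc}=2\E\phi(z),\qquad J_{cc}=2 .
\]
Here $\Psi_{bb}=\E\psi''(z)$ and, by Gaussian integration by parts, $\Psi_u=\E[x\psi'(z)]+t\,\E\psi''(z)$. None of these entries involves $y$. As $\varrho\to\infty$,
\[
2\varrho\,\E\psi''(z)\to\int_\R\psi''=0,\qquad
2\varrho\,\E[x\psi'(z)]\to\int_\R z\psi'(z)\,dz>0,\qquad
2\varrho\,\E\phi(z)\to1 .
\]
So $J_{bb}$ is positive and of order $1/\varrho$, while $J_{bc}^2=O(1/\varrho^2)$. For large $\varrho$ the block is positive definite for all $s\in S$. Fixing such a $\varrho$ and then choosing $y$ as above proves (a). \qed

\subsection{Logarithmically many directions are necessary}

Let $v=1+2s^2$ and $\zeta(s)=e^{-1/v}$. This function increases strictly for $s>0$. For $|\arg s|\le1/4$ we have $\re v\ge1$, and so $|\zeta(s)|\le1$.

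\paragraph{Realizing a polynomial curve}
Let $Q$ be a real polynomial map into $\R^{n'}$ of degree at most $n-1$, with no real zeros. Give the scalar network $n'$ additional inputs, whose weights at $w_0$ are zero. Let the law of the original input $x$ be the equal mixture of the uniform distributions on $[-1,1]$ and on the atoms $\{\sqrt{2l}:0\le l\le n\}$. Independently, let $\chi$ be a uniform sign and let $\iota$ be uniform on $\{1,\dots,n'\}$. The additional inputs are $\chi e_\iota$, and the label is $y=y_0(x)+\chi y_\iota(x)$.

Averaging over $\chi$ shows that the four original gradient coordinates are those of the scalar network with label $y_0$. They depend on $y_0$ through its inner products with $1$, $\sigma(\alpha x)$, $\phi(\alpha x)$ and $x\phi(\alpha x)$, one for each coordinate. These functions are linearly independent, so a choice of $y_0$ in their span makes all four coordinates vanish at $s_0=1$.

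By \eqref{eq:erf}, the gradient coordinate of the $j$th additional weight is
\[
-\frac{2}{n'\sqrt{2\pi v}}\,\E\bigl[y_j(x)e^{-x^2/(2v)}\bigr].
\]
At the atom $x=\sqrt{2l}$, the exponential equals $\zeta(s)^l$. For any $\lambda>0$ we can thus choose $y_1,\dots,y_{n'}$, supported on the atoms, such that the additional coordinates equal
\[
\lambda\,v^{-1/2}\bigl(\zeta(s)-\zeta(1)\bigr)Q(\zeta(s)).
\]
In particular $G(s_0)=0$. The four original coordinates do not depend on $\lambda$, and by Lemma~\ref{lem:holo}(a) they are bounded on the discs that define $\kappa$. They are therefore negligible as $\lambda\to\infty$. The maximum of $|v^{-1/2}(\zeta(s)-\zeta(1))|$ over $\log s\in\Gamma_i$ is at least an absolute constant. For large $\lambda$, it follows that
\begin{equation}\label{eq:kappaQ}
\kappa\le C\,\frac{\sup_{|\zeta|\le1}\|Q(\zeta)\|}{\inf_{\zeta\in[0,1]}\|Q(\zeta)\|}.
\end{equation}
Moreover, for fixed $s>1$, the vector $G(s)/\|G(s)\|$ tends to $(0,Q(\zeta(s)))/\|Q(\zeta(s))\|$ as $\lambda\to\infty$.

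\paragraph{Choice of the curve}
Let $\delta_0=\zeta(2)-\zeta(1)$. For $1\le i\le n$, define $s_i\in(1,2]$ by $\zeta(s_i)=\zeta(1)+i\delta_0/n$. Let $\Lambda=(\Lambda_1,\dots,\Lambda_n)$ be the Lagrange basis for the nodes $\zeta(s_i)$. For $|\zeta|\le1$,
\[
|\Lambda_i(\zeta)|\le\frac{(2n/\delta_0)^{n-1}}{(i-1)!\,(n-i)!}\le\frac{(4n/\delta_0)^{n-1}}{(n-1)!},
\]
so $\|\Lambda\|\le C_1^n$ there, for an absolute $C_1>1$. Since $\sum_i\Lambda_i=1$, we also have $\|\Lambda\|\ge n^{-1/2}$. Let $U$ be the matrix with columns $G(s_i)/\|G(s_i)\|$, and let $V$ satisfy \eqref{eq:capture}.

First take $Q=\Lambda$. By \eqref{eq:kappaQ}, $\kappa\le C_2^n$. The columns of $U$ tend to orthonormal vectors, so $\|U\|_{\mathrm{op}}^2\le2$ for large $\lambda$. Then
\[
n/2\le\|P_VU\|_F^2\le2\dim V .
\]
With $n=\lfloor\log\bar\kappa/\log C_2\rfloor$ we obtain $\kappa\le\bar\kappa$ and $\dim V\ge c\log\bar\kappa$. The right-hand inequality holds for every subspace. In particular, any line captures at most a fraction $2/n$ of $\|G(s_i)\|^2$ for some $i$.

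Next take $Q=(1,\rho\Lambda)$ with $\rho=C_1^{-n}$. By \eqref{eq:kappaQ}, $\kappa$ is at most an absolute constant, which we may assume to be at most $\kappa_0$. The columns of $U$ tend to $(e_0+\rho e_i)/\sqrt{1+\rho^2}$, for orthonormal $e_0,\dots,e_n$. For large $\lambda$, the smallest singular value of $U$ is thus at least $\rho/2$. If $\dim V<n$, some unit vector $\omega$ has $P_VU\omega=0$, and \eqref{eq:capture} gives
\[
\rho/2\le\|U\omega\|=\|(U-P_VU)\omega\|\le\sqrt{n\eps}.
\]
Hence $\dim V\ge n$ whenever $\eps<C_1^{-2n}/(4n)$. For a small absolute $c$, this allows $n=\lfloor c\log(1/\eps)\rfloor$ whenever that number is positive.

Choosing the instance with the larger lower bound proves (b). \qed

\section{Conclusion}

We have shown that \emph{in situ} fine-tuning does not require a good estimate of the noise. Compared with the guarantees of \cite{kss}, the contributions are:
\begin{itemize}
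\item The closeness condition is removed. Only isolated noise levels are exceptional, and such exceptions do occur (Theorems~\ref{thm:needed}, \ref{thm:gift} and \ref{thm:sharp}(a)).
\item Strict improvement is strengthened to a finite-sample bound that nearly matches the guarantee of an exact gradient step at every level. The number of directions has the optimal order in $\kappa$ and $\eps$ (Theorems~\ref{thm:main} and \ref{thm:sharp}(b)).
\item For saturating activations the noise may be non-Gaussian, and if it is bounded its distribution may be unknown (Theorem~\ref{thm:law}).
\end{itemize}

Several limitations remain. The guarantee concerns one gradient step, and we do not claim that $w_f$ minimizes the true objective. The constants $C$ grow rapidly with the depth and with $B$, and $\beta$ and $\nu$ may depend on the width. We have bounded the number of directions, but not the \emph{in silico} cost of searching the family $\mathcal A_r$. Measuring how many directions S-GIFT selects for realistic networks, and testing it on hardware, are natural next steps.

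\appendix
\section{Technical details}

\subsection{Proof of Lemma~\ref{lem:holo}}\label{app:holo}

\paragraph{Gaussian noise}
By (A1) and (A2), $h$ grows at most polynomially on $\R^m$, and
\[
G(s)=(2\pi)^{-m/2}s^{-m}\int_{\R^m}h(n)\,e^{-\|n\|^2/(2s^2)}\,dn .
\]
For $|\arg s|<\pi/4$ we have $\re(s^{-2})>0$. The integral converges locally uniformly there and defines a holomorphic function. This proves (a).

\paragraph{Bounding a saturating activation}
Let $\Omega_\delta=\{|\im z|\le\delta(1+|\re z|)\}$. For $z\in\Omega_{c/2}$, the disc of radius $\frac c8(1+|\re z|)$ around $z$ lies in the domain of $\sigma$. By Cauchy's estimate, there is a $C_\sigma\ge1$ with
\[
|\sigma(z)|\le C_\sigma,\qquad|\sigma'(z)|\le\frac{C_\sigma}{1+|\re z|}\qquad(z\in\Omega_{c/2}).
\]
Since $\sigma$ is real on $\R$, integration along a vertical segment gives
\begin{equation}\label{eq:im}
|\im\sigma(z)|\le C_\sigma\delta\qquad(z\in\Omega_\delta,\ \delta\le c/2).
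\end{equation}

\paragraph{The forward pass}
Put $\gamma=\frac c2(7C_\sigma B^2)^{-L}$ and $\gamma_\ell=(7C_\sigma B^2)^\ell\gamma$. Run the network at $w_0$ with noise $n=s\zeta+e\in\mathcal U$. We show by induction that, for $0\le\ell<L$,
\[
\|a^{(\ell)}\|_\infty\le C_\sigma B,\qquad\|\im a^{(\ell)}\|_\infty\le C_\sigma\gamma_\ell .
\]
This holds for $a^{(0)}=x$. Suppose that it holds for $\ell-1$. Each coordinate of $z^{(\ell)}$ has the form $z=u+s\zeta'$. Here $\zeta'$ is real, and $u$ is the corresponding coordinate of
\[
W_0^{(\ell)}\bigl(a^{(\ell-1)}+e^{\mathrm a,(\ell-1)}\bigr)+b_0^{(\ell)}+e^{\mathrm w,(\ell)}.
\]
The bound on the rows gives $|u|\le4C_\sigma B^2$ and $|\im u|\le3C_\sigma B\gamma_{\ell-1}$. Because $\zeta'$ is real,
\[
|\im(s\zeta')|\le\gamma|\re(s\zeta')|\le\gamma(|u|+|\re z|).
\]
Consequently, however large $\zeta'$ is,
\[
|\im z|\le3C_\sigma B\gamma_{\ell-1}+\gamma\bigl(4C_\sigma B^2+|\re z|\bigr)\le\gamma_\ell(1+|\re z|).
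\]
So $z\in\Omega_{\gamma_\ell}\subseteq\Omega_{c/2}$, and \eqref{eq:im} completes the induction.

\paragraph{The backward pass}
Let $\delta^{(L)}=2(z^{(L)}-y)$ and $\delta^{(\ell)}=\sigma'(z^{(\ell)})\odot\bigl((W_0^{(\ell+1)})^T\delta^{(\ell+1)}\bigr)$. For real noise, the gradient of the loss has blocks $\delta^{(\ell)}$ and $\delta^{(\ell)}(a^{(\ell-1)}+n^{\mathrm a,(\ell-1)})^T$. By the forward pass, these expressions are holomorphic on the open set $\mathcal U$. Each weight matrix has operator norm at most $Bd$, and $|\sigma'|\le C_\sigma$ at all hidden pre-activations. The expressions are therefore bounded by $Cd^C(1+\|y\|)(1+\|n\|)^2$.

Averaging over the data gives the claim for $h$. If $|\arg s|<\gamma/2$, then $s\xi\in\mathcal U$ for every real $\xi$. Averaging over $\xi$, with $\E\|\xi\|^2=m\le2Ld$, gives the claim for $G$. \qed

\subsection{Examples of saturating activations}

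Take $c=\frac12$ and $z=u+iv$ with $|v|<\frac12(1+|u|)$. Then
\[
|\tanh z|^2=\frac{\sinh^2u+\sin^2v}{\sinh^2u+\cos^2v}
\]
is bounded, because $|v|<1$ whenever $|u|\le1$. The logistic function is $\frac12(1+\tanh(z/2))$. Finally, $|\Phi(z)-\Phi(u)|\le|v|e^{(v^2-u^2)/2}$, which is bounded on the same region.

\subsection{Accuracy of the \emph{in silico} gradients}\label{app:mc}

Draw $K_0$ independent triples $(x_i,y_i,\xi_i)$, and use the same triples at every level:
\[
\widehat G_s=\frac1{K_0}\sum_{i=1}^{K_0}\nabla_w\|y_i-M(x_i,w,s\xi_i)\|^2\big|_{w=w_0}.
\]
By (A1)--(A3), the summands are continuously differentiable in $s$. They and their derivatives are dominated on $I$ by a square-integrable random variable. The error $Z(s)=\widehat G_s-G(s)$ and its derivative are thus averages of centered independent terms with bounded variance. Hence
\[
\E\sup_{s\in I}\|Z(s)\|\le\E\|Z(s_-)\|+\int_I\E\|Z'(s)\|\,ds\le\frac{C'}{\sqrt{K_0}},
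\]
where $C'$ depends on the network, the data and noise laws, and $I$. By Markov's inequality, for $\tau>0$ condition \eqref{eq:acc} holds with probability at least $1-8C'/(\eps^2\tau\sqrt{K_0})$.

\end{document}
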